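# The Number of Violated Constraints in the Improved ε-Constraint Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improved ε-constraint method of Ehrgott and Ruzika allows the bounds on $m$ objectives to be violated at a linear cost. We ask how many of them an optimal solution violates when the penalties are fixed and the vector of bounds is drawn uniformly from a box, counting only attainable bounds. For penalties that are equal after normalization we determine, for every $r$, the exact worst-case probability of $r$ or more violations over all multiobjective programs with compact feasible set and continuous objectives. The proof rests on a new inequality of Sperner type for monotone functions on the cube. For a fixed common normalized penalty, the worst-case expected number of violations grows like $m^{2/3}$. For convex programs, with ties broken by least norm, it grows like $m^{1/2}$.

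**Keywords:** Multiobjective programming, ε-constraint method, elastic constraints, Sperner theory, order statistics.

## 1 Introduction

### 1.1 Basics

A multiobjective program with $p=m+1\ge 2$ objectives has the form

$$\min\ (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X. \tag{MOP}$$

Throughout, $X\subset\mathbb R^n$ is nonempty and compact and the $f_i$ are continuous. In particular, $X$ may be finite.

For vectors, $y\leqq y'$ and $y<y'$ are meant componentwise, and a function $w$ is *nondecreasing* if $y\leqq y'$ implies $w(y)\le w(y')$. We write $(t)_+=\max\{t,0\}$, $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\operatorname{vol}$ for Lebesgue measure.

A solution $\hat x\in X$ is *efficient* if $f(x)\leqq f(\hat x)$ with $x\in X$ implies $f(x)=f(\hat x)$. It is *properly efficient* (Geoffrion, 1968) if, in addition, there is $M>0$ such that any gain in one objective obtained by leaving $\hat x$ is at most $M$ times the loss in some other objective.

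We next recall the improved ε-constraint method and pose our question. Section 2 translates the question into one about monotone functions, which is answered in Section 3. Section 4 contains the results for the method, and Section 5 summarizes them.

### 1.2 The Improved ε-constraint Method

The ε-constraint method (Chankong and Haimes, 1983) minimizes one objective, say $f_p$, subject to $f_i(x)\le\varepsilon_i$ for $i=1,\dots,m$. We call $\varepsilon\in\mathbb R^m$ *attainable* if some $x\in X$ satisfies these constraints. Ehrgott and Ryan (2002) made the constraints elastic in order to solve large crew scheduling problems. Ehrgott and Ruzika (2008) added a reward for slack, which gives

$$\begin{aligned}\min\ & f_p(x)-\sum_{i=1}^m\lambda_is_i^++\sum_{i=1}^m\mu_is_i^-\\ \text{subject to }& f_i(x)+s_i^+-s_i^-\le\varepsilon_i,\quad i=1,\dots,m,\\ & s^+,s^-\geqq0,\quad x\in X.\end{aligned}\tag{$P_\varepsilon$}$$

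We assume $0\leqq\lambda<\mu$. The case $\lambda=0$ is the elastic constraint method. For this case Ehrgott and Ruzika give the following two results (Theorems 6 and 7 in the 2004 preprint of their paper).

**Theorem 1** *Let $\lambda=0$. If an optimal solution $(\hat x,\hat s^+,\hat s^-)$ of $P_\varepsilon$ has $\hat s^->0$, then $\hat x$ is properly efficient.*

**Theorem 2** *Let $\lambda=0$, let $\hat x$ be properly efficient, and put $\varepsilon_i=f_i(\hat x)$. Then $(\hat x,0,0)$ solves $P_\varepsilon$ for all sufficiently large $\mu$.*

### 1.3 The Question

Theorem 1 concerns solutions that violate all constraints, and Theorem 2 solutions that violate none. In practice one fixes the penalties and lets $\varepsilon$ run through a box. How many constraints are then violated, and how often?

For a single $\varepsilon$ nothing can be said. If $\lambda=0$ and the only objective vectors are $(\varepsilon,1)$ and $(\varepsilon+\delta\mathbf 1,0)$ with small $\delta>0$, all constraints are violated. We therefore draw $\varepsilon$ uniformly from a box $B$, that is,

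$$\varepsilon_i=b_i+\Delta_iz_i,\qquad \Delta_i>0,\qquad z\text{ uniform on }[0,1]^m .$$

The probability of an event is then also the expected fraction of points of a randomly shifted grid at which it occurs.

Put $g=f_p+\sum_{i=1}^m\lambda_if_i$ and $\nu=\mu-\lambda$. We fix $B,\lambda,\mu$ and a number $R>0$, and call an MOP *admissible* if $\max_Xg-\min_Xg\le R$. This only fixes the scale.

**Definition 1** *The elasticity of constraint $i$ is $h_i=R/(\nu_i\Delta_i)$, and $H=\sum_ih_i$. For attainable $\varepsilon$, let $N(\varepsilon)$ be the largest number of positive components of $s^-$ in an optimal solution of $P_\varepsilon$. For all other $\varepsilon$, where violations are unavoidable, let $N(\varepsilon)=0$.*

The elasticities have a common value $h$ when the $\nu_i$ are inversely proportional to the ranges $\Delta_i$. Our main result, Theorem 4, states that in this case the supremum of $\Pr(N\ge r)$ over all admissible MOPs is, for $1\le r\le m$,

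$$\Phi_{m,r}(h)=1-\sum_{a\in D_r}\gamma_a\Big(1-\frac ha\Big)_+^m,\qquad \gamma_a=\prod_{a'\in D_r\setminus\{a\}}\frac{a^2}{a^2-a'^2},\tag{1}$$

where $D_r$ consists of the positive numbers among $r,r-2,r-4,\dots$

Later work on related scalarizations gives conditions for proper efficiency (Akbari *et al.*, 2018; Zamani and Soleimani-damaneh, 2019; Amiri Khorasani and Khorram, 2023). We are not aware of any that counts violations. The case $r=1$ is close to exact penalization. Exactness is tied to calmness (Burke, 1991), which holds for almost all right-hand sides (Clarke, 1983, Section 6.4), and the loser gap of Beier and Vöcking (2006) is a quantitative relative for random binary programs. Our interest is in $r\ge2$, where the penalty has already failed to be exact. That linear penalties tend to violate few constraints is a familiar observation (Boyd and Vandenberghe, 2004, Section 11.4).

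The closest mathematical results come from Sperner theory. Engel (1986) and Mitsis *et al.* (2019) prove continuous versions of a theorem of Erdős (1945), and the case $r=m$ of our Theorem 3 follows from the latter paper. The cases $r\le2$ need only chains parallel to the diagonal, as used for weak antichains by Engel *et al.* (2018). For general $r$ such chains give a bound of order $H/r$. Theorem 3 supplies the sharp bound for all $r$, which for small $h$ is of order $H/r^{3/2}$.

## 2 Reduction to Monotone Functions

We first eliminate the auxiliary variables.

**Lemma 1** *A point $x\in X$ is part of an optimal solution of $P_\varepsilon$ if and only if it minimizes*
$$\varphi_\varepsilon(x)=g(x)+\sum_{i=1}^m\nu_i\,(f_i(x)-\varepsilon_i)_+$$
*over $X$. Every optimal solution has $s_i^-=(f_i(x)-\varepsilon_i)_+$.*

Proof:
Fix $x$ and $i$, and let $t=f_i(x)-\varepsilon_i$. Feasibility gives $s_i^--s_i^+\ge t$ and $s_i^-\ge(t)_+$. Hence
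$$\mu_is_i^--\lambda_is_i^+=\lambda_i(s_i^--s_i^+)+\nu_is_i^-\ge\lambda_it+\nu_i(t)_+ .$$
Equality holds for $s_i^-=(t)_+$, $s_i^+=(-t)_+$, and it forces $s_i^-=(t)_+$. The least objective value for given $x$ is therefore $\varphi_\varepsilon(x)-\sum_i\lambda_i\varepsilon_i$. □

The pairs $(\varepsilon,x)$ with $\varepsilon\in B$ attainable and $x$ optimal form a compact set. The event $\{N\ge r\}$ is the projection of a relatively open subset of it, so $N$ is measurable.

A violated constraint shows up as a steep direction of the optimal value.

**Lemma 2** *For every admissible MOP there is a nondecreasing function $u:[0,1]^m\to[0,1]$, Lipschitz with constant $1/h_i$ in $z_i$, such that for almost all $z$ it is differentiable at $z$ and $\partial_iu(z)=1/h_i$ for at least $N(\varepsilon)$ indices $i$.*

Proof:
Let $\bar g=\max_Xg$ and $u(z)=\frac1R(\bar g-\min_X\varphi_\varepsilon)_+$. The range, monotonicity and Lipschitz constants follow from the form of $\varphi_\varepsilon$. By Rademacher's theorem $u$ is differentiable almost everywhere.

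Let $z$ be an interior point with $\varepsilon$ attainable, so that $\min_X\varphi_\varepsilon\le\bar g$. Suppose a minimizer $\hat x$ has $f_i(\hat x)>\varepsilon_i$. Increasing $z_i$ by a small $t>0$ lowers $\varphi_\varepsilon(\hat x)$ by $\nu_i\Delta_it$. Thus $u(z+te_i)\ge u(z)+t/h_i$, and $\partial_iu(z)=1/h_i$ if this derivative exists. □

Conversely, steep functions give rise to programs with many violations. For compact $X\subset\mathbb R^m$ and continuous $G:X\to[0,1]$, let $\mathrm{MOP}(X,G)$ have the objectives $f_i(x)=b_i+\Delta_ix_i$ for $i\le m$ and $f_p=RG-\sum_i\lambda_if_i$. This program is admissible, $\varepsilon$ is attainable if and only if $x\leqq z$ for some $x\in X$, and

$$\frac{\varphi_\varepsilon(x)}R=G(x)+\sum_{i=1}^m\frac{(x_i-z_i)_+}{h_i}.\tag{2}$$

**Lemma 3** *Let $S:[0,1]^m\to\mathbb R$ be continuous and piecewise affine with finitely many pieces. Suppose its gradient on each piece is $\sum_{i\in J}e_i/h_i$ for some set $J$ of $r$ indices. Then for every $\eta>0$ there is an admissible MOP with finite $X$ such that all $\varepsilon\in B$ are attainable and, with probability at least $\Pr(|S(z)|<\frac12)-\eta$, every optimal solution of $P_\varepsilon$ violates at least $r$ constraints.*

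Proof:
Let $G=\min\{1,(\frac12-S)_+\}$ on the cube. It is Lipschitz with $-1/h_i\le\partial_iG\le0$ almost everywhere, so

$$G(y)\le G(x)+\sum_i\frac{(x_i-y_i)_+}{h_i}\qquad\text{for all }x,y\in[0,1]^m.\tag{3}$$

Consider $\mathrm{MOP}(X,G)$ with $X=\{0,\frac1K,\dots,1\}^m$. Since $0\in X$, all $\varepsilon\in B$ are attainable. Call a closed cell of this grid *good* if it lies in one piece and $|S|<\frac12$ on it. Almost every point with $|S|<\frac12$ lies in a good cell for all large $K$. We can therefore choose $K$ so that the good cells have total volume at least $\Pr(|S|<\frac12)-\eta$.

Let $z$ be interior to a good cell with index set $J$. Round $z_i$ up to the grid for $i\in J$ and down for $i\notin J$. The resulting point has value $G(z)$ in (2), and by (3) this is the minimum.

Now let $x$ be any minimizer, and put $y_i=\min\{x_i,z_i\}$. Since $(x_i-y_i)_+=(x_i-z_i)_+$, inequality (3) gives $G(y)\le G(z)$. If $x_i<z_i$ for some $i\in J$, then for small $t>0$
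$$G(y)\ge G(z-te_i)=G(z)+t/h_i,$$
a contradiction. As $z_i$ is not a grid value, $x_i>z_i$ for all $i\in J$. □

## 3 An Inequality of Sperner Type

It remains to find out on how large a set a bounded monotone function can be steep in $r$ coordinates. We begin with the case of all coordinates, on an arbitrary box. The proof is a continuous form of the chain decomposition of de Bruijn *et al.* (1951).

**Lemma 4** *Let $Q=\prod_{j=1}^q[0,L_j]$ and let $w:Q\to[0,h]$ be continuous and nondecreasing. The set of interior points at which all partial derivatives of $w$ exist and are at least $1$ has volume at most*
$$\operatorname{vol}\Big\{t\in Q:\Big|\sum_j(t_j-L_j/2)\Big|\le h/2\Big\}.$$

Proof:
We use induction on $q$. For $q=1$ the set has measure at most $\min\{L_1,h\}$, because $\int w'\le h$.

Let $q\ge2$. For $0<\tau<\min\{L_1,L_2\}$ let $\pi_\tau$ be the polygonal path from $(\tau,0)$ through $(\tau,L_2-\tau)$ to $(L_1,L_2-\tau)$. Parametrize it by arc length $\xi\in[0,L_\tau]$, where $L_\tau=L_1+L_2-2\tau$. These paths are the level sets of $\min\{t_1,L_2-t_2\}$, so they partition $[0,L_1]\times[0,L_2]$ up to a null set.

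On the two legs, $\pi_\tau(\xi)$ equals $(\tau,\xi)$ and $(\xi+2\tau-L_2,L_2-\tau)$, respectively. Hence $(\tau,\xi)\mapsto\pi_\tau(\xi)$ preserves area, and
$$(t_1-L_1/2)+(t_2-L_2/2)=\xi-L_\tau/2\qquad\text{at }(t_1,t_2)=\pi_\tau(\xi).$$
The function $w(\pi_\tau(\xi),t_3,\dots,t_q)$ of $q-1$ variables is continuous and nondecreasing. Away from the corner of the path, its derivative in $\xi$ is $\partial_2w$ or $\partial_1w$. We apply the induction hypothesis to it and integrate over $\tau$. □

For $r<m$ the difficulty is that the steep coordinates may change from point to point. We handle this by moving many coordinates at once. Let $z_{(1)}\le\dots\le z_{(m)}$ be the ordered coordinates of $z$, put $z_{(0)}=0$ and $z_{(m+1)}=1$, and let $d_j=z_{(j+1)}-z_{(j)}$, $0\le j\le m$, be the spacings. With $q=\lceil r/2\rceil$ define

$$T_r(z)=\frac12\sum_{j=0}^{q-1}(r-2j)(d_j-d_{m-j}).\tag{4}$$

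Let $M_j=z_{(j)}+z_{(m+1-j)}-1$. Then $M_0=0$ and $d_j-d_{m-j}=M_{j+1}-M_j$, so summation by parts gives

$$T_r=\begin{cases}M_1+\dots+M_{q-1}+M_q&\text{for even }r,\\ M_1+\dots+M_{q-1}+\frac12M_q&\text{for odd }r.\end{cases}\tag{5}$$

For even $r$, therefore, $T_r$ is the centered sum of the $r/2$ smallest and the $r/2$ largest coordinates.

**Theorem 3** *Let $1\le r\le m$ and let $w:[0,1]^m\to[0,h]$ be continuous and nondecreasing. Let $A$ be the set of interior points at which $w$ is differentiable and at least $r$ partial derivatives are at least $1$. Then*
$$\operatorname{vol}(A)\le\operatorname{vol}\{z\in[0,1]^m:|T_r(z)|\le h/2\}.$$

Proof:
We prove the inequality separately in each of the $m!$ simplices on which the order of the coordinates is constant. After renumbering, consider $\Sigma=\{0<z_1<\dots<z_m<1\}$. For $0\le j<q$ we have $2j<r\le m$, and we put
$$v^j=\frac{e_{j+1}+\dots+e_{m-j}}{r-2j}.$$
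Adding $tv^j$ to $z$ increases $d_j$ and decreases $d_{m-j}$ by $t/(r-2j)$, and leaves all other spacings unchanged. The $2q$ indices $j$ and $m-j$, $0\le j<q$, are distinct.

Slice $\Sigma$ by the translates of the span of $v^0,\dots,v^{q-1}$. On a nonempty slice, the sums $\sigma_j=d_j+d_{m-j}$ for $j<q$ and the remaining spacings are constant. Since $\Sigma$ is defined by positivity of the spacings, the slice equals
$$\Big\{z^0+\sum_{j<q}t_jv^j:\ 0<t_j<L_j\Big\},\qquad L_j=(r-2j)\sigma_j ,$$
where $z^0$ is the point of its closure with $d_0=\dots=d_{q-1}=0$. Here $t_j=(r-2j)d_j$, so that

$$\sum_{j<q}(t_j-L_j/2)=T_r(z).\tag{6}$$

The function $\tilde w(t)=w(z^0+\sum_jt_jv^j)$ is continuous and nondecreasing on $\prod_j[0,L_j]$. Consider a point of $A$ in the slice. The support of $v^j$ misses only $2j$ indices, so it contains at least $r-2j$ indices with $\partial_iw\ge1$. All other partial derivatives are nonnegative. Consequently
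$$\frac{\partial\tilde w}{\partial t_j}=\nabla w\cdot v^j\ge1\qquad\text{for all }j<q.$$
By Lemma 4 and (6), the measure of $A$ in the slice is at most that of $\{|T_r|\le h/2\}$. Fubini's theorem completes the proof. □

The bound can be evaluated. Distributions of linear combinations of spacings are classical (Dempster and Kleyle, 1968), and we include a short derivation for our case.

**Proposition 1** *For $1\le r\le m$ and $h\ge0$ we have $\Pr(|T_r|\le h/2)=\Phi_{m,r}(h)$. This function of $h$ is concave and has slope $\kappa_rm$ at $0$, where $\kappa_r=\sum_{a\in D_r}\gamma_a/a$ satisfies*
$$\frac1{\sqrt\pi}\binom{r+2}3^{-1/2}\le\kappa_r\le\binom{r+2}3^{-1/2}.$$

Proof:
The spacings are uniformly distributed on a simplex of dimension $m$. For $h<1$, the part with $d_0>h$ is a copy of this simplex scaled by $1-h$, and half of it satisfies $d_0-h>d_m$. Hence $\Pr(|T_1|>h/2)=(1-h)_+^m$.

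Let $\Gamma$ be independent of $z$ and gamma distributed with shape $m+1$. Then $\Gamma d_0,\dots,\Gamma d_m$ are independent standard exponential variables (Pyke, 1965). By (4) and partial fractions, the characteristic function of $2\Gamma T_r$ is

$$\prod_{a\in D_r}\frac1{1+a^2t^2}=\sum_{a\in D_r}\frac{\gamma_a}{1+a^2t^2}.\tag{7}$$

In particular $\sum_a\gamma_a=1$. The characteristic function of $2\Gamma aT_1$ is $1/(1+a^2t^2)$. Comparing moments and cancelling $\mathbb E(2\Gamma)^k$ gives $\mathbb ET_r^k=\sum_a\gamma_a\mathbb E(aT_1)^k$ for all $k\ge0$. A finite signed measure on a compact interval is determined by its moments. Therefore
$$\Pr(|T_r|>h/2)=\sum_a\gamma_a\Pr(|aT_1|>h/2),$$
which yields (1).

By (6), $T_r$ is on each slice a sum of independent centered uniform variables. Such a sum has an even log-concave density, so $\Phi_{m,r}$ is concave. Its slope at $0$ is read off from (1). Finally, the integral of (7) over $\mathbb R$ is $\pi\kappa_r$. The estimates follow from
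$$1+\beta t^2\le\prod_a(1+a^2t^2)\le e^{\beta t^2},\qquad\beta=\sum_{a\in D_r}a^2=\binom{r+2}3 .\qquad\square$$

## 4 The Number of Violated Constraints

Combining Sections 2 and 3 answers our question.

**Theorem 4** *Let $1\le r\le m$ and $h=\max_ih_i$.*

1. *Every admissible MOP satisfies*
$$\Pr(N\ge r)\le\Phi_{m,r}(h)\le\frac{\sqrt6\,mh}{r^{3/2}}.$$
2. *Let all $h_i$ equal $h$ and let $\eta>0$. There is an admissible MOP with finite $X$ such that all $\varepsilon\in B$ are attainable and, with probability at least $\Phi_{m,r}(h)-\eta$, every optimal solution of $P_\varepsilon$ violates at least $r$ constraints.*

Proof:
For the first part, apply Theorem 3 to $w=hu$, with $u$ from Lemma 2. By Proposition 1 the resulting bound is $\Phi_{m,r}(h)$, which is at most $\kappa_rmh$.

For the second part we use Lemma 3 and distinguish two cases.

Case 1: $r$ is even or $r=m$. By (5), the gradient of $T_r$ on each order simplex has $r$ entries equal to $1$ and all others equal to $0$. We take $S=T_r/h$.

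Case 2: $r$ is odd and $r<m$. The gradient of $T_r$ now has $r-1$ entries $1$ and two entries $\frac12$, which belong to $z_{(q)}$ and $z_{(m+1-q)}$. We remove the halves by a fine zigzag, as in the lamination constructions of the calculus of variations. Let $\psi(t)=\frac12\operatorname{dist}(t,\delta\mathbb Z)$ and
$$S=\frac1h\Big(T_r+\psi\big(z_{(m+1-q)}-z_{(q)}\big)\Big).$$
Since $\psi'=\pm\frac12$, the two halves become $(0,1)$ or $(1,0)$ on each piece, so Lemma 3 applies. Moreover $|hS-T_r|\le\delta/4$. As $\Phi_{m,r}$ is continuous, $\Pr(|S|<\frac12)\to\Phi_{m,r}(h)$ for $\delta\to0$. □

**Example 1** *For $h\le1$ the first four bounds are*
$$\begin{aligned}\Phi_{m,1}&=1-(1-h)^m,&\qquad\Phi_{m,3}&=1-\tfrac98(1-\tfrac h3)^m+\tfrac18(1-h)^m,\\ \Phi_{m,2}&=1-(1-\tfrac h2)^m,&\qquad\Phi_{m,4}&=1-\tfrac43(1-\tfrac h4)^m+\tfrac13(1-\tfrac h2)^m.\end{aligned}$$
*Take six objectives, $R=1$, $B=[0,1]^5$, $\lambda=0$ and $\mu_i=10$. The worst-case probabilities of at least $1,\dots,5$ violations are approximately $0.410$, $0.226$, $0.124$, $0.083$ and $0.060$.*

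For $\lambda=0$ and attainable $\varepsilon$, the test of Theorem 1 can succeed only if $N=m$. The worst-case probability of this event can be found for arbitrary penalties.

**Theorem 5** *For arbitrary elasticities, the supremum of $\Pr(N=m)$ over all admissible MOPs is*
$$\Pr\Big(\Big|\sum_{i=1}^m\frac{z_i-1/2}{h_i}\Big|\le\frac12\Big).$$

Proof:
For the upper bound, apply Lemma 4 to $u$ as a function of the variables $t_i=z_i/h_i$. For the lower bound, apply Lemma 3 to $S=\sum_i(z_i-\frac12)/h_i$. □

We turn to the expected number of violations. The upper bound adapts the Cauchy–Schwarz argument for the total influence of a monotone Boolean function (O'Donnell, 2014).

**Theorem 6** *Every admissible MOP satisfies $\mathbb EN\le\frac32H^{2/3}$. If all $h_i$ equal $h\le\sqrt m$, the supremum of $\mathbb EN$ over admissible MOPs with finite $X$ is at least $\frac23(H^{2/3}-2)$.*

Proof:
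For $\delta>0$ let
$$\chi_i(z_i)=\min\Big\{1,\frac{z_i}{\delta h_i},\frac{1-z_i}{\delta h_i}\Big\}.$$
This function vanishes at $0$ and $1$, and $\mathbb E(1-\chi_i)\le\delta h_i$. The variables $h_i\chi_i'$ are independent, with mean $0$ and variance at most $2h_i/\delta$.

By Lemma 2, $N\le\sum_ih_i\partial_iu$ and $0\le h_i\partial_iu\le1$ almost everywhere. Integration by parts and $|u-\frac12|\le\frac12$ give
$$\mathbb EN\le\delta H+\mathbb E\sum_ih_i\chi_i\,\partial_iu=\delta H-\mathbb E\Big[\big(u-\tfrac12\big)\sum_ih_i\chi_i'\Big]\le\delta H+\frac12\sqrt{\frac{2H}\delta}.$$
The choice $\delta=\frac12H^{-1/3}$ proves the first claim.

For the second, let $r=\lfloor H^{2/3}\rfloor-1$. Then $r<m$, and we may assume $r\ge1$. From (7) and $\mathbb E\Gamma^2=(m+1)(m+2)$ we obtain
$$\mathbb ET_r^2=\frac{\binom{r+2}3}{2(m+1)(m+2)}\le\frac{(r+1)^3}{12m^2}\le\frac{h^2}{12}.$$
Chebyshev's inequality gives $\Phi_{m,r}(h)\ge\frac23$. The claim follows from Theorem 4 and $\mathbb EN\ge r\Pr(N\ge r)$. □

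By Theorem 4, the worst-case probability is of first order in $h$ for every $r$. Convex programs behave differently. If $X$ and all $f_i$ are convex, let $\hat x(\varepsilon)$ be the minimizer of $\varphi_\varepsilon$ of least Euclidean norm. It is measurable in $\varepsilon$, being the limit as $k\to\infty$ of the minimizers of $\varphi_\varepsilon(x)+\|x\|^2/k$, which are continuous in $\varepsilon$. Let $\hat N$ be the number of constraints violated by $\hat x(\varepsilon)$ if $\varepsilon$ is attainable, and $0$ otherwise.

**Theorem 7** *For an admissible MOP with convex $X$ and convex objectives, and for $1\le r\le m$,*
$$\Pr(\hat N\ge r)\le\frac1{r!}\sum_{|J|=r}\prod_{i\in J}h_i\qquad\text{and}\qquad\mathbb E\hat N\le\sqrt{2H}.$$

Proof:
Write $f_i(\hat x(\varepsilon))=b_i+\Delta_iy_i$. If $\varepsilon$ is attainable, then $\varphi_\varepsilon(\hat x(\varepsilon))\le\max_Xg$, and so

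$$\sum_{i=1}^m\frac{(y_i-z_i)_+}{h_i}\le1.\tag{8}$$

Let $V_J$ be the event that $\varepsilon$ is attainable and $y_i>z_i$ for all $i\in J$. On $V_J$, in a neighborhood of $\hat x(\varepsilon)$, the function $\varphi_\varepsilon$ differs by a constant from the convex function
$$\varphi^J(x)=g(x)+\sum_{i\in J}\nu_if_i(x)+\sum_{i\notin J}\nu_i(f_i(x)-\varepsilon_i)_+ .$$
Thus $\hat x(\varepsilon)$ is a local, hence global, minimizer of $\varphi^J$. It is the one of least norm, since otherwise a short step toward that minimizer would reduce the norm without changing $\varphi_\varepsilon$. As $\varphi^J$ does not involve $z_i$ for $i\in J$, the vector $y$ is constant on $V_J$ once the other coordinates of $z$ are fixed.

By (8), each such section of $V_J$ lies in a simplex of volume $\prod_{i\in J}h_i/|J|!$. Summing over $|J|=r$ proves the first bound.

For $J=\{i\}$, let $\ell$ be the measure of a section. The integral of $y_i-z_i$ over this section is at least $\ell^2/2$. With $\rho_i=\Pr(V_{\{i\}})$, inequality (8), Jensen's inequality and the Cauchy–Schwarz inequality yield
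$$1\ge\sum_i\frac{\rho_i^2}{2h_i}\ge\frac{(\sum_i\rho_i)^2}{2H}=\frac{(\mathbb E\hat N)^2}{2H}.\qquad\square$$

For equal elasticities both bounds are asymptotically sharp, already for linear programs.

**Example 2** *Let $h_i=h$, $0<\theta<1$ and $0<c\le1$. Consider $\mathrm{MOP}(X,G)$ with*
$$G(x)=\frac1{\theta h}\sum_i(c-x_i),\qquad X=\{x\leqq c\mathbf 1:G(x)\le1\}.$$
*The expression (2) is strictly decreasing in each $x_i$, so $c\mathbf 1$ is always the unique minimizer. The vector $\varepsilon$ is attainable if and only if $\sum_i(c-z_i)_+\le\theta h$.*

*For $c=h\le1$ we obtain*
$$\Pr(\hat N=r)=\binom mr\frac{(\theta h)^r}{r!}(1-h)^{m-r}.$$
*Its ratio to the first bound tends to $1$ as $\theta\to1$ and $h\to0$.*

*Now fix $h$, take $c=\theta\sqrt{2h/m}$ and let $m\to\infty$. The sum $\sum_i(c-z_i)_+$ has mean $\theta^2h<\theta h$ and variance at most $mc^3/3\to0$, so $\varepsilon$ is attainable with probability tending to $1$. The number of indices with $z_i<c$ is binomial with mean $\theta\sqrt{2H}\to\infty$. Hence $\mathbb E\hat N\ge(\theta-o(1))\sqrt{2H}$.*

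Some rule for breaking ties is needed in Theorem 7.

**Example 3** *Let $h_i=h$, $G(x)=\frac12-\frac1h\sum_i(x_i-\frac12)$ and $X=\{x\in[0,1]^m:0\le G(x)\le1\}$. Then $\mathrm{MOP}(X,G)$ is linear. If $z$ is interior to $X$, the point $z+t\mathbf 1$ minimizes (2) for small $t>0$ and violates all constraints. Thus $\Pr(N=m)=\Phi_{m,m}(h)$.*

## 5 Conclusion

We have bounded the number of constraints that the improved ε-constraint method violates at attainable right-hand sides drawn uniformly from a box. The bounds depend only on the elasticities, and not on the size of the program or the trade-offs between its solutions.

They also limit the use of Theorem 1 as a test for proper efficiency. For a common small elasticity $h$, the attainable right-hand sides at which it succeeds fill a fraction of order at most $h/\sqrt m$ of the box. For convex programs with least-norm solutions the fraction is at most $h^m/m!$. This limitation does not concern the test of Ehrgott and Ruzika for $\lambda>0$, which also accepts positive slack.

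The table collects the results for a common elasticity $h$, with $H=mh$.

| Programs | Quantity | Worst case | Result |
|---|---|---|---|
| General or finite | $\Pr(N\ge r)$ | exactly $\Phi_{m,r}(h)$, as a supremum | Theorem 4 |
| General or finite, $h\le\sqrt m$ | $\mathbb EN$ | between $\frac23(H^{2/3}-2)$ and $\frac32H^{2/3}$ | Theorem 6 |
| Convex | $\Pr(\hat N\ge r)$ | at most $\binom mrh^r/r!$, sharp as $h\to0$ | Theorem 7, Example 2 |
| Convex | $\mathbb E\hat N$ | at most $\sqrt{2H}$, sharp for fixed $h$ as $m\to\infty$ | Theorem 7, Example 2 |

For unequal elasticities we have determined the exact worst-case probability only for $r=m$. For smaller $r$, Theorem 4 gives an upper bound in terms of the largest elasticity, and we leave the exact value open.

## References

Akbari, F., Ghaznavi, M., and Khorram, E. (2018). A revised Pascoletti–Serafini scalarization method for multiobjective optimization problems. *Journal of Optimization Theory and Applications*, **178**, 560–590.

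Amiri Khorasani, V. and Khorram, E. (2023). Modification of some scalarization approaches for multiobjective optimization. *RAIRO Operations Research*, **57**(3), 1027–1044.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, **35**(4), 855–881.

Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press, Cambridge.

Burke, J. (1991). Calmness and exact penalization. *SIAM Journal on Control and Optimization*, **29**(2), 493–497.

Chankong, V. and Haimes, Y. (1983). *Multiobjective Decision Making: Theory and Methodology*. Elsevier Science, New York.

Clarke, F. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

de Bruijn, N., van Ebbenhorst Tengbergen, C., and Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Archief voor Wiskunde*, **23**, 191–193.

Dempster, A. and Kleyle, R. (1968). Distributions determined by cutting a simplex with hyperplanes. *Annals of Mathematical Statistics*, **39**, 1473–1478.

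Ehrgott, M. and Ruzika, S. (2008). Improved ε-constraint method for multiobjective programming. *Journal of Optimization Theory and Applications*, **138**, 375–396. Preprint dated August 30, 2004.

Ehrgott, M. and Ryan, D. (2002). Constructing robust crew schedules with bicriteria optimization. *Journal of Multi-Criteria Decision Analysis*, **11**(3), 139–150.

Engel, K. (1986). A continuous version of a Sperner-type theorem. *Elektronische Informationsverarbeitung und Kybernetik*, **22**(1), 45–50.

Engel, K., Mitsis, T., Pelekis, C., and Reiher, C. (2018). Projection inequalities for antichains. arXiv:1812.06496.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, **51**, 898–902.

Geoffrion, A. (1968). Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, **22**, 618–630.

Mitsis, T., Pelekis, C., and Vlasák, V. (2019). A continuous analogue of Erdős' $k$-Sperner theorem. arXiv:1904.09625.

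O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press, Cambridge.

Pyke, R. (1965). Spacings. *Journal of the Royal Statistical Society, Series B*, **27**, 395–449.

Zamani, M. and Soleimani-damaneh, M. (2019). Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches. arXiv:1907.01965.
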